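# Pólya urn model and elementary proofs for its maximum likelihood estimation

Claude

*Autonomous unpublished manuscript*

Zhang, Wu and Zhou (2019) stated two theorems on the Pólya urn model: their minorization-maximization (MM) algorithm converges from any initial value, and a consistent maximum likelihood estimate (MLE) is asymptotically normal. This paper gives short, direct proofs of both, with the qualifications the statements need. The first theorem is false as printed, because the precision parameter can tend to infinity. We show that this is the only way it can fail, provided every color is observed and some group contains two colors, and we determine exactly which data allow it. The proof rests on the facts that the update preserves order and that its fixed points are totally ordered. The second theorem is proved for arbitrary group sizes, provided the proportion of groups with at least two draws stays bounded away from zero. This condition is necessary for a limiting information matrix to be invertible.

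**Keywords and phrases:** Pólya urn model, Minorization-maximization, Order-preserving map, Asymptotic normality.

## 1. INTRODUCTION

The Pólya urn model describes sampling in which each observed color becomes more likely to be observed again. Equivalently, it is a multinomial model whose probability vector has a Dirichlet distribution, with mean $\boldsymbol p$ and precision $\alpha$. It is a standard model for overdispersed counts, such as word counts in documents [11].

The MLE of $(\boldsymbol p,\alpha)$ has to be computed iteratively. Minka [12] derived a fixed-point iteration from a lower bound on the likelihood, Wallach [16] and Sklar [14] made it cheaper to evaluate, and Zhou and Lange [19] studied several MM algorithms. Zhang, Wu and Zhou [18] proposed the N-MM algorithm, which in the coordinates $\alpha\boldsymbol p$ is Minka's iteration. Their Theorem 3.1 says that it converges to a stationary point from any initial value. Their proof applies a general theorem of Vaida [15], and obtains the required compact level sets and isolated stationary points from a lemma asserting that the likelihood equations have exactly one solution. Other general convergence theories for MM and EM algorithms are given by Lange et al. [7] and Noll [13].

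Neither that lemma nor that theorem holds for all data, as Section 4 shows. In this paper we prove the conclusion of the theorem for every data set and initial value for which it is true. We do not need to count or isolate the stationary points. Any two of them are ordered coordinate by coordinate, and the iterates of an order-preserving map cannot keep travelling between two such points.

The principle that limit sets are unordered is well known in monotone dynamics [4, 5], and we prove the case we need in a few lines. The closest statistical precedent we know is Bolla, Elbanna and Mala [1]. They used order preservation to prove convergence, from a specially chosen initial value, in a beta-weighted graph model whose likelihood equations have a unique solution.

Theorem 3.2 of [18] concerns asymptotic normality for groups of unequal sizes. General results for non-identically distributed observations are due to Hoadley [6] and Leroy et al. [8], and the proof in [18] checks nine assumptions of [8]. We use the classical Taylor expansion [2] directly. All that it requires of the score follows from Fisher's identity, which writes the observed score as a conditional expectation of the complete-data score (see Louis [10]). As in [18], the estimate is assumed to be consistent. We also require a non-vanishing proportion of groups of size at least two, which the statement in [18] needs implicitly.

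Section 2 recalls the model. Section 3 states the results and proves two lemmas. Section 4 contains the counterexamples, and Section 5 compares the proofs with those in [18]. The main results are proved in Appendix A.

## 2. THE PÓLYA URN MODEL

Let $K\ge2$ be the number of colors, let $\boldsymbol p$ be a probability vector with positive entries, and let $\alpha>0$. We work with the equivalent parameter

$$\beta=\alpha\boldsymbol p\in\Theta=(0,\infty)^K,\qquad \alpha=|\beta|:=\beta_1+\cdots+\beta_K .$$

For vectors, $u\le v$ means that $u_k\le v_k$ for all $k$, and $u\ll v$ means that $u_k<v_k$ for all $k$. A sum or product over $j<n$ runs over $j=0,\dots,n-1$.

A group of size $n$ is generated by drawing $\theta\sim\mathrm{Dir}(\beta)$ and then drawing colors $X_1,\dots,X_n$ independently from $\theta$. A particular sequence with color counts $y_1,\dots,y_K$ has probability

$$\frac{\prod_{k}\prod_{j<y_k}(\beta_k+j)}{\prod_{j<n}(\alpha+j)}. \tag{1}$$

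We use three standard facts, in which $\psi=\Gamma'/\Gamma$.

1. Given a sequence with count vector $y$, the law of $\theta$ is $\mathrm{Dir}(\beta+y)$.
2. The variable $\log\theta_k$ has mean $\psi(\beta_k)-\psi(\alpha)$ and finite moments of all orders.
3. For $x>0$, $\psi(x+n)-\psi(x)=\sum_{j<n}(x+j)^{-1}$.

## 3. PARAMETER ESTIMATION

The data consist of $M$ independent groups of nonrandom sizes $n_i\ge1$. Color $k$ appears $y_{ik}$ times in group $i$.

### 3.1 The likelihood equations

By (1), the log-likelihood is $\ell=\sum_{i=1}^M\ell_i$, where

$$\ell_i(\beta)=\sum_{k=1}^K\sum_{j<y_{ik}}\log(\beta_k+j)-\sum_{j<n_i}\log(\alpha+j). \tag{2}$$

Define

$$B_k(x)=\sum_{i=1}^M\sum_{j<y_{ik}}\frac1{x+j},\qquad B(x)=\sum_{i=1}^M\sum_{j<n_i}\frac1{x+j}.$$

The stationary points of $\ell$, in either parametrization, are the solutions of

$$B_k(\beta_k)=B(\alpha),\qquad k=1,\dots,K. \tag{3}$$

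To study the algorithm we impose the following condition. All other data are covered in Remark 3.1.

**(A)** Every color is observed, and some group contains two different colors.

Under (A), the functions $B_k$ and $B$ are strictly decreasing bijections of $(0,\infty)$. Moreover,

$$e^{\ell(\beta)}\le\min(p_1,\dots,p_K,\alpha). \tag{4}$$

Indeed, (1) does not depend on the order of the draws. So a sequence containing color $k$ has probability at most $\Pr(X_1=k)=p_k$, and a sequence containing two colors has probability at most $\Pr(X_1\ne X_2)\le\alpha/(\alpha+1)$.

### 3.2 Convergence of the N-MM algorithm

By fact 3, the updates (14) and (15) of [18] read

$$\alpha^{\rm new}=\frac{\sum_l\beta_lB_l(\beta_l)}{B(\alpha)},\qquad p_k^{\rm new}=\frac{\beta_kB_k(\beta_k)}{\sum_l\beta_lB_l(\beta_l)}.$$

Multiplying them gives the following form of the algorithm, which we run without a stopping rule.

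**Algorithm 3.1.** *Choose $\beta^{(0)}\in\Theta$ and set $\beta^{(t+1)}=T\beta^{(t)}$, where*

$$(T\beta)_k=\frac{\beta_kB_k(\beta_k)}{B(|\beta|)}. \tag{5}$$

We write $\beta^{(t)}=\alpha^{(t)}\boldsymbol p^{(t)}$. The next lemma lists what we need to know about $T$. Part (c) uses Minka's minorization [12].

**Lemma 3.1.** *Assume (A).*

*(a) The map $T:\Theta\to\Theta$ is continuous, and $u\le v$ implies $Tu\le Tv$.*

*(b) The fixed points of $T$ are the stationary points of $\ell$. Any two distinct ones satisfy $u\ll v$ or $v\ll u$.*

*(c) $\ell(T\beta)>\ell(\beta)$ unless $T\beta=\beta$.*

*Proof.* (a) Continuity is clear. The numerator in (5) is a sum of the nondecreasing functions $\beta_k/(\beta_k+j)$, and the denominator is decreasing in $|\beta|$.

(b) The first claim follows by comparing (3) with (5). By (3), each coordinate $u_k=B_k^{-1}(B(|u|))$ of a fixed point is a strictly increasing function of $|u|$. This gives the second claim.

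(c) For $x,z>0$ and $j\ge0$, concavity of the logarithm gives

$$\frac{x}{x+j}\log\frac zx\ \le\ \log\frac{z+j}{x+j}\ \le\ \frac{z-x}{x+j}.$$

For the left inequality, note that $(z+j)/(x+j)$ is the average of $z/x$ and $1$ with weights $x/(x+j)$ and $j/(x+j)$. Applying the two bounds to the terms of (2), we get, for all $\gamma\in\Theta$,

$$\ell(\gamma)-\ell(\beta)\ge\sum_k\Big[\beta_kB_k(\beta_k)\log\frac{\gamma_k}{\beta_k}-B(|\beta|)(\gamma_k-\beta_k)\Big].$$

The right side vanishes at $\gamma=\beta$ and has its unique maximum at $\gamma=T\beta$. □

**Theorem 3.1.** *Assume (A). From any initial value, exactly one of the following occurs.*

*(i) The sequence $(\boldsymbol p^{(t)},\alpha^{(t)})$ converges to a stationary point $(\boldsymbol p^\star,\alpha^\star)$. This point is fixed by the update, and the likelihood strictly increases at every step with $(\boldsymbol p^{(t)},\alpha^{(t)})\ne(\boldsymbol p^\star,\alpha^\star)$.*

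*(ii) $\alpha^{(t)}\to\infty$.*

The proof is in Appendix A.1. Alternative (i) is the full conclusion of Theorem 3.1 of [18].

Whether (ii) can occur is decided by the data. For $s>0$, define $b(s)\in\Theta$ by $B_k(b_k(s))=s$. Also put

$$N_k=\sum_iy_{ik},\quad S_k=\sum_i\binom{y_{ik}}2,\quad N=\sum_in_i,\quad S=\sum_i\binom{n_i}2,\quad \Delta=\sum_k\frac{S_k}{N_k}-\frac SN .$$

**Proposition 3.1.** *Assume (A). Alternative (i) holds for every initial value if and only if*

$$B(|b(s)|)\ge s\quad\text{for some sequence of values } s\downarrow0. \tag{6}$$

*This condition holds if $\Delta>0$ and fails if $\Delta<0$.*

The proof is in Appendix A.2. The inequality $\Delta>0$ expresses overdispersion. For equal group sizes, it says that Pearson's statistic for the table $(y_{ik})$ exceeds $M(K-1)$. A criterion of this type for a finite MLE of $\alpha$, with $\boldsymbol p$ known, goes back to Good [3] and Levin and Reeds [9].

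**Remark 3.1.** Data that violate (A) can be handled directly. If color $k$ is never observed, then $p_k=0$ after one step, and the algorithm continues as if that color were deleted. Delete all such colors, and suppose that every group has a single color.

- If only one color remains, or if all $n_i=1$, then $T\beta=\alpha(N_1,\dots,N_K)/N$, which is already a fixed point.
- Otherwise, termwise comparison gives $\sum_k\beta_kB_k(\beta_k)<\alpha B(\alpha)$ for every $\beta$. Then (3) has no solution, and (i) is impossible.

### 3.3 Asymptotic normality of the MLE

Let $\phi=(p_1,\dots,p_{K-1},\alpha)$ have true value $\phi^0$, corresponding to $\beta^0\in\Theta$. Let $\bar I_M$ be the Fisher information of the first $M$ groups at $\phi^0$, divided by $M$. Limits are taken as $M\to\infty$ with $K$ fixed. (The factor printed as $\sqrt n$ in Theorem 3.2 of [18] is $\sqrt M$, as the proof there shows.)

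For one group of size $n$, let $U_n$ be the score with respect to $\beta$ at $\beta^0$, and let $J_n=\mathrm{Cov}(U_n)$.

**Lemma 3.2.** *We have $EU_n=0$ and $\sup_nE\|U_n\|^3<\infty$. The matrix $J_2$ is positive definite, and $J_n-J_2$ is positive semidefinite for all $n\ge2$.*

*Proof.* Write $\beta$ for $\beta^0$, let $Y_1,\dots,Y_K$ be the color counts, and put $W_k=\log\theta_k-E\log\theta_k$. By facts 1–3,

$$E(W_k\mid X_1,\dots,X_n)=\sum_{j<Y_k}\frac1{\beta_k+j}-\sum_{j<n}\frac1{\alpha+j}=U_{n,k}.$$

Thus $(U_n)$ is a martingale with mean zero. By Jensen's inequality, $E\|U_n\|^3\le E\|W\|^3<\infty$, and $v^\top J_nv=E(v^\top U_n)^2$ is nondecreasing in $n$ for every vector $v$.

Suppose that $v^\top J_2v=0$. Then $v^\top U_1$ and $v^\top(U_2-U_1)$ vanish on every outcome. Evaluate the first at $X_1=k$ and the second at $X_1\ne k$, $X_2=k$. With $\sigma=\sum_lv_l$, this gives

$$\frac{\sigma}{\alpha}=\frac{v_k}{\beta_k}=\frac{\sigma}{\alpha+1}\qquad\text{for every }k.$$

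Hence $\sigma=0$ and $v=0$. □

**Theorem 3.2.** *Let $\hat\phi$ be a consistent estimator of $\phi^0$ that solves the likelihood equations with probability tending to one. Suppose that*

$$\liminf_{M\to\infty}\frac{\#\{i\le M:n_i\ge2\}}M>0. \tag{7}$$

*Then*

$$(M\bar I_M)^{1/2}(\hat\phi-\phi^0)\xrightarrow{d}\mathcal N(0,\mathrm{Id}_K).$$

*If in addition $\bar I_M\to I(\phi^0)$, then $I(\phi^0)$ is positive definite and*

$$\sqrt M(\hat\phi-\phi^0)\xrightarrow{d}\mathcal N\big(0,I^{-1}(\phi^0)\big).$$

The proof is in Appendix A.3. The group sizes may be unbounded.

**Remark 3.2.** Condition (7) holds whenever the covariance $I^{-1}(\phi^0)$ in [18] is defined, so nothing is lost by assuming it. A group of size one carries no information on $\alpha$, and the information in any group is uniformly bounded by Lemma 3.2. If (7) fails, the $(\alpha,\alpha)$ entry of $\bar I_M$ therefore tends to zero along a subsequence, and $\bar I_M$ cannot have an invertible limit. The first assertion of the theorem also covers designs for which $\bar I_M$ has no limit.

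## 4. TWO EXAMPLES

Both examples have $K=2$ and satisfy (A). They show that alternative (ii) cannot be removed from Theorem 3.1.

**Example 4.1 (no stationary point).** Take a single group with counts $(1,1)$. Then (5) gives

$$\alpha^{(t+1)}=\alpha^{(t)}+\frac{\alpha^{(t)}}{2\alpha^{(t)}+1}.$$

There is no fixed point, and $\alpha^{(t)}\to\infty$ from every initial value.

**Example 4.2 (several stationary points).** Take five groups with counts $(2,0)$, $(2,0)$, $(0,2)$, $(0,2)$ and $(5,5)$. Then $B_1=B_2$ and

$$B_1(\alpha/2)-B(\alpha)=\sum_{j=0}^4\frac1{(\alpha+2j)(\alpha+2j+1)}-\frac4{(\alpha+1)(\alpha+2)}.$$

This is positive near $0$, negative at $\alpha=2$, and positive for large $\alpha$. So (3) has at least two solutions.

The likelihood equals $1/224532$ at $\beta=(1,1)$. As $\alpha\to\infty$, it converges uniformly in $\boldsymbol p$ to $p_1^9p_2^9\le1/262144$. Together with (4), this shows that a global maximum exists in $\Theta$. Nevertheless $\Delta=-1/18$, so the algorithm diverges from some initial values. Thus even the existence of the MLE does not ensure convergence from every initial value.

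## 5. DISCUSSION

The proof of Theorem 3.1 uses only Lemma 3.1, the bound (4) and the Bolzano–Weierstrass theorem. It dispenses with the uniqueness lemma of [18], with any proof that stationary points are isolated, and with the general convergence theorem of [15]. It uses no second derivatives.

It also dispenses with compact level sets, which are not available for arbitrary initial values. Under (A), $\ell$ is unbounded below by (4), yet it has a finite limit as $\alpha\to\infty$ for each fixed $\boldsymbol p$. Hence $\{\ell\ge\ell(\beta^{(0)})\}$ is unbounded for some initial values, whatever the data. Proposition 3.1 bounds the iterates by order instead.

In the proof of Theorem 3.2, Lemma 3.2 replaces the induction on group size, the evaluation of expected derivatives and the Schur complement calculation of [18]. The information matrix is never computed, since two draws already show that it is positive definite. The general theorem of [8] is not needed.

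## APPENDIX A

### A.1 Proof of Theorem 3.1

The alternatives exclude each other. Suppose that (ii) fails.

1. *There is a cluster point in $\Theta$, and every such point is fixed.* By Lemma 3.1(c), $\ell(\beta^{(t)})$ is nondecreasing. So (4) keeps $\alpha^{(t)}$ and all $p_k^{(t)}$ bounded away from zero. Since $\alpha^{(t)}$ has a bounded subsequence, $(\beta^{(t)})$ has a cluster point $u\in\Theta$. For any such point, continuity gives $\ell(u)=\lim_t\ell(\beta^{(t)})=\ell(Tu)$. Hence $Tu=u$ by Lemma 3.1(c).

2. *There is only one cluster point in $\Theta$.* Suppose there are two. By Lemma 3.1(b), they can be labelled so that $u\ll v$. The sequence comes arbitrarily close to each of them infinitely often. Hence there are $r\ge0$ and $d,m\ge1$ such that
$$\beta^{(r)}\le\beta^{(r+d)}\quad\text{and}\quad\beta^{(r+d)}\ge\beta^{(r+d+m)}.$$
Since $T$ preserves order, we have $\beta^{(t)}\le\beta^{(t+d)}$ and $\beta^{(t)}\ge\beta^{(t+m)}$ for all $t\ge r+d$. Using the first inequality $m$ times and the second $d$ times gives
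$$\beta^{(t)}\le\beta^{(t+dm)}\le\beta^{(t)}.$$
So the sequence returns to $\beta^{(t)}$, which must be a fixed point by Lemma 3.1(c). The sequence is then eventually constant, contradicting $u\ne v$.

3. *The sequence converges.* Let $D\subset\Theta$ be a closed ball centered at the cluster point $u$. By step 2, the terms that lie in $D$ converge to $u$. Their successors converge to $Tu=u$, and so eventually lie in $D$ as well. Hence all sufficiently late terms lie in $D$, and $\beta^{(t)}\to u$.

The limit is stationary by Lemma 3.1(b). If $\beta^{(t)}\ne u$, then $\beta^{(t)}$ is not fixed, since otherwise it would be the limit. The likelihood therefore strictly increases at that step. □

### A.2 Proof of Proposition 3.1

Each $b_k(s)$ tends to infinity as $s\downarrow0$, and (5) gives

$$Tb(s)=\frac{s}{B(|b(s)|)}\,b(s).$$

Suppose that (6) holds. Given $\beta^{(0)}$, choose $s$ with $\beta^{(0)}\le b(s)$ and $Tb(s)\le b(s)$. By Lemma 3.1(a), $\beta^{(t)}\le b(s)$ for all $t$. This excludes (ii), so (i) holds.

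Suppose that (6) fails, so that $B(|b(s)|)<s$ for all $s$ in some interval $(0,s_0]$. Then $Tb(s_0)\ge b(s_0)$, so a sequence started in $\{\beta\ge b(s_0)\}$ stays there. By (3), a stationary point in this set would equal $b(s)$ for some $s\le s_0$ with $B(|b(s)|)=s$. There is no such $s$, so (i) fails for these initial values.

Finally, $B(x)=N/x-S/x^2+O(x^{-3})$ as $x\to\infty$, and similarly for $B_k$. Therefore

$$\frac N{B(x)}=x+\frac SN+o(1),\qquad \frac{N_k}{B_k(x)}=x+\frac{S_k}{N_k}+o(1).$$

Put $x=b_k(s)$ in the second formula and sum over $k$. Subtracting the first formula at $x=|b(s)|$ gives

$$\frac Ns-\frac N{B(|b(s)|)}\longrightarrow\Delta\qquad(s\downarrow0).$$

So (6) holds if $\Delta>0$ and fails if $\Delta<0$. □

### A.3 Proof of Theorem 3.2

Put $\bar J_M=M^{-1}\sum_{i\le M}J_{n_i}$ and $Z_M=M^{-1/2}\nabla\ell(\beta^0)$. By Lemma 3.2 and (7), both $\bar J_M$ and $\bar J_M^{-1}$ are bounded for large $M$. The vector $Z_M$ has mean zero and covariance $\bar J_M$, so $Z_M=O_P(1)$.

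1. *The Hessian.* By (2),
$$-\nabla^2\ell_i(\beta)=\mathrm{diag}\Big(\sum_{j<y_{ik}}\frac1{(\beta_k+j)^2}\Big)_{k\le K}-\sum_{j<n_i}\frac1{(\alpha+j)^2}\,\mathbf 1\mathbf 1^\top .$$
The series $\sum_{j\ge0}(x+j)^{-2}$ and $\sum_{j\ge0}(x+j)^{-3}$ converge for $x>0$. So this matrix is bounded and Lipschitz near $\beta^0$, with constants that depend neither on $n_i$ nor on the data. Its mean at $\beta^0$ is $J_{n_i}$, as one sees by twice differentiating the identity $\sum e^{\ell_i}=1$, a finite sum over all sequences of length $n_i$. Let $\hat\beta$ correspond to $\hat\phi$. Chebyshev's inequality at $\beta^0$, the Lipschitz bound and consistency give
$$H_M:=-\frac1M\int_0^1\nabla^2\ell\big(\beta^0+\tau(\hat\beta-\beta^0)\big)\,d\tau=\bar J_M+o_P(1).$$

2. *Linearization.* With probability tending to one, $\nabla\ell(\hat\beta)=0$, and then $Z_M=H_M\sqrt M(\hat\beta-\beta^0)$. Hence
$$\sqrt M(\hat\beta-\beta^0)=\bar J_M^{-1}Z_M+o_P(1).$$
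Let $G$ be the Jacobian matrix of the diffeomorphism $\phi\mapsto\beta$ at $\phi^0$, so that $\bar I_M=G^\top\bar J_MG$. Expanding the inverse map to first order gives
$$(M\bar I_M)^{1/2}(\hat\phi-\phi^0)=A_MZ_M+o_P(1),\qquad A_M=\bar I_M^{1/2}G^{-1}\bar J_M^{-1}.$$

3. *The limit law.* The matrices $A_M$ are bounded and satisfy $A_M\bar J_MA_M^\top=\mathrm{Id}_K$. For a unit vector $v$, the variable $v^\top A_MZ_M$ is thus a sum of $M$ independent centered terms with total variance one. By Lemma 3.2, their third absolute moments sum to $O(M^{-1/2})$. Lyapunov's central limit theorem and the Cramér–Wold device give $A_MZ_M\xrightarrow{d}\mathcal N(0,\mathrm{Id}_K)$.

This proves the first assertion. If $\bar I_M\to I(\phi^0)$, the limit is positive definite because $\bar I_M^{-1}$ is bounded. The second assertion then follows from Slutsky's theorem. □
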